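# Optimal Mean Square Convergence Rates for Maximum Quasi-Likelihood Estimators with General Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case mean square convergence rate of maximum quasi-likelihood estimators under bounded adaptive designs. Suppose that, after $n$ observations in dimension $d$, the design matrix has smallest eigenvalue at least $L$. For regressors of norm at most one, the mean square error is then at most of order $\{d+(d-1)\log(n/(dL))\}/L$. This holds for general link functions, requires only a bounded conditional variance of the errors, and needs no growth condition on $L$. It improves the bound of den Boer and Zwart (2014) by a factor that can be polynomial in $n$. For every admissible link function we construct designs on which the rate is attained, simultaneously in $n$, $L$ and $d$.

*AMS subject classifications:* 62F12, 62J12.

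*Keywords and phrases:* Quasi-likelihood, adaptive design, mean square error, self-normalized martingales.

## 1. Introduction

### 1.1. Motivation

Let the response $Y(x)$ to a design vector $x\in\mathbb R^d$ satisfy

$$E[Y(x)]=h(x^T\beta^{(0)}),\qquad \operatorname{Var}(Y(x))=v(E[Y(x)]),\tag{1}$$

with $h$ and $v$ known and $\beta^{(0)}\in\mathbb R^d$ unknown. Put $g=\dot h/(v\circ h)$. Following Wedderburn (1974), a maximum quasi-likelihood estimator (MQLE) $\hat\beta_n$ based on data $(x_i,y_i)_{i\le n}$ is a root of

$$l_n(\beta)=\sum_{i=1}^n g(x_i^T\beta)\,x_i\,\big(y_i-h(x_i^T\beta)\big).\tag{2}$$

In dynamic pricing and other sequential decision problems, each $x_i$ is chosen after the earlier responses have been seen. The decision maker pays for making the design matrix $P_n=\sum_{i\le n}x_ix_i^T$ large in all directions, and in return obtains a smaller mean square error. A good policy requires knowing the exact terms of this trade.

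When the link is canonical, that is $g\equiv1$, the noise in (2) does not depend on $\beta$, and the analysis is close to that of linear regression. For other links, such as the probit link, the available mean square bound is polynomially worse. We show that this loss is not a property of the estimator.

### 1.2. Literature

Earlier work falls into three groups.

1. *Almost sure rates.* For least squares with adaptive design and conditional error moments of order $r>2$, Lai and Wei (1982) bound the squared error by $O(\log\lambda_{\max}(P_n)/\lambda_{\min}(P_n))$. Chen et al. (1999) state this rate for canonical links. Chang (1999) states it for general links when $\lambda_{\min}(P_n)\ge cn^\alpha$ with $\alpha>1/2$. Difficulties with both proofs are discussed by den Boer and Zwart (2014). For general links, Yin et al. (2008) obtain $\lambda_{\max}(P_n)/\lambda_{\min}(P_n)^2$, up to logarithms. Nonlinear least squares is treated by Lai (1994). Recursive estimators, which differ from the MQLE, are treated for example by Zhang et al. (2026).

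2. *Mean square rates.* The closest work is den Boer and Zwart (2014). Let $L_1(n)$ and $L_2(n)$ be non-random lower bounds on the two smallest eigenvalues of $P_n$, and let $N_\rho$ be the last time at which (2) has no root within distance $\rho$ of $\beta^{(0)}$. For small $\rho$ and a suitable root, their Theorem 2 gives
$$E\big[\|\hat\beta_n-\beta^{(0)}\|^2\mathbf 1_{n>N_\rho}\big]=O\left(\frac{\log n}{L_1(n)}+\frac{n(d-1)^2}{L_1(n)L_2(n)}\right).\tag{3}$$
They assume $L_1(n)\ge cn^\alpha$ with $\alpha>1/2$, error moments of order $r>2$, and $h,v\in C^3$. Their Theorem 3 removes the second term for canonical links. We know of no later improvement of (3) for general links.

3. *Martingale inequalities.* For linear models, log-determinant bounds follow from the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011); see Chugg and Ramdas (2025) and Chen et al. (2026) for recent developments. Khamaru et al. (2021) and Lattimore (2023) show that adaptivity has a logarithmic price in such models. For nonlinear least squares with sub-Gaussian errors, covering arguments give logarithmic bounds (Russo and Van Roy, 2013). With conditional moments of order $r>2$, Li (2026, Lemma 4) treats general Lipschitz families. For bounded envelopes, he bounds the relevant martingale supremum by $O(n^{2/r}\log^3n)$ a.s.

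### 1.3. Assumptions and contributions

Let $(\mathcal F_i)_{i\ge0}$ be a filtration. We assume that $x_i$ is $\mathcal F_{i-1}$-measurable with $\|x_i\|\le M$. The errors $e_i=y_i-h(x_i^T\beta^{(0)})$ are adapted and satisfy

$$E[e_i\mid\mathcal F_{i-1}]=0,\qquad E[e_i^2\mid\mathcal F_{i-1}]\le\sigma^2\quad\text{a.s.}$$

Here $M$ and $\sigma$ are positive constants. The functions $\dot h$ and $v\circ h$ are positive and locally Lipschitz on $\mathbb R$, and hence so is $g$.

Since $d\lambda_{\min}(P_n)\le nM^2$, only lower bounds $0<L\le nM^2/d$ on $\lambda_{\min}(P_n)$ are relevant. For these we define

$$\psi(n,L)=\frac{d+(d-1)\log\big(nM^2/(dL)\big)}{L}.\tag{4}$$

Our results are the following.

1. Theorem 1 proves existence, strong consistency and moment bounds for $N_\rho$ when $\lambda_{\min}(P_n)\ge cn^\alpha$, for every $\alpha\in(0,1]$.

2. Theorem 2, the main result, implies that for every positive non-random lower bound $L_1(n)$ on $\lambda_{\min}(P_n)$,
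$$E\big[\|\hat\beta_n-\beta^{(0)}\|^2\mathbf 1_{n>N_\rho}\big]=O\big(\psi(n,L_1(n))\big).\tag{5}$$
The bound holds for every $\rho>0$ and for all roots within distance $\rho$ of $\beta^{(0)}$ at once. For the maximizer of the quasi-likelihood over a compact convex parameter set, it holds without the indicator.

3. Theorem 3 shows that $\psi$ cannot be improved for the MQLE, whatever the functions $h$ and $v$.

To compare (5) with (3), take $d\ge2$ and $L_1(n)=L_2(n)=cn^\alpha$. For $1/2<\alpha<1$, the rate improves from $n^{1-2\alpha}$ to $n^{-\alpha}\log n$. For $\alpha\le1/2$, (3) does not apply, while (5) still gives $n^{-\alpha}\log n$. If $\alpha=1$, or if $d=1$, the logarithm disappears, so (5) also improves the earlier bound for canonical links.

The proof avoids a Taylor expansion of the noise in (2). It rests on Proposition 1 in the Appendix, which implies that for predictable 1-Lipschitz functions $\phi_i$ vanishing at zero,

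$$E\sup_{\theta\in\mathbb R^d}\Big\{\sum_{i=1}^ne_i\phi_i(x_i^T\theta)-\theta^T(I+P_n)\theta\Big\}\le\sigma^2(9D+51d)$$

whenever $\log\det(I+P_n)\le D$ a.s. Thus, under second moments alone, a Lipschitz nonlinearity costs only a universal factor and an additive multiple of $d$ compared with the linear log-determinant bound.

### 1.4. Applications

A common accounting in dynamic pricing runs as follows; see den Boer (2014) for the multi-product case. Enforcing $\lambda_{\min}(P_n)\ge L_1(n)$ up to time $T$ costs $O(L_1(T))$, and the remaining loss in each period is quadratic in the estimation error. For a policy with these two properties, Corollary 1 below bounds the regret by

$$O\Big(L_1(T)+\sum_{n\le T}\frac{\log n}{L_1(n)}\Big).$$

With $L_1(n)$ of order $\sqrt{n\log n}$, this is $O(\sqrt{T\log T})$ for general links in every dimension. The same calculation based on (3), with $L_2=L_1$, gives $O(T^{2/3})$.

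### 1.5. Organization of the paper

Upper bounds are stated in Section 2 and lower bounds in Section 3. Both are proved in Section 4. The martingale inequality is proved in the Appendix, independently of the other results.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\theta\|_A^2=\theta^TA\theta$, and $z_+=\max\{z,0\}$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. $B_\rho$ is the closed ball of radius $\rho$ around $\beta^{(0)}$, and

$$N_\rho=\sup\{n\ge1: l_n\text{ has no root in }B_\rho\},\qquad\sup\emptyset=0.$$

By *Ville's inequality* we mean that a nonnegative supermartingale with $U_0=1$ satisfies $P(\sup_nU_n\ge e^s)\le e^{-s}$.

## 2. Results for general link functions

Fix an arbitrary radius $R>0$. Instead of following one root of (2), we study the compact random set

$$\mathcal C_n=\{\beta\in B_R:(\beta-\beta^{(0)})^Tl_n(\beta)\ge0\},$$

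which contains $\beta^{(0)}$. We measure its size by

$$\Delta_n=\max_{\beta\in\mathcal C_n}\|\beta-\beta^{(0)}\|,\qquad \Xi_n=\max_{\beta\in\mathcal C_n}\|\beta-\beta^{(0)}\|_{P_n}^2 .$$

The sign of $(\beta-\beta^{(0)})^Tl_n(\beta)$ is also the starting point of Chang (1999) and den Boer and Zwart (2014). Note that $l_n$ is the gradient of the quasi-log-likelihood

$$q_n(\beta)=\sum_{i=1}^n\int_0^{x_i^T\beta}g(z)(y_i-h(z))\,dz.$$

Taking maxima, minima and Lipschitz constants over $\{z:|z|\le M(\|\beta^{(0)}\|+R)\}$, put

$$c_1=\max g+MR\operatorname{Lip}(g),\qquad c_2=(\min g)(\min\dot h),\qquad\gamma=c_2/c_1.\tag{6}$$

Define $\phi_i(u)=c_1^{-1}u\,g(x_i^T\beta^{(0)}+u)$ for $|u|\le MR$, and extend $\phi_i$ continuously by a constant on each side of this interval. Then $\phi_i$ is predictable and 1-Lipschitz, and $\phi_i(0)=0$. Let

$$S_n(\theta)=\sum_{i=1}^ne_i\phi_i(x_i^T\theta).\tag{7}$$

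**Lemma 1.**

*(i) $\mathcal C_n$ contains every root of $l_n$ in $B_R$. It also contains every local maximizer of $q_n$ over a convex set $\Theta$ with $\beta^{(0)}\in\Theta\subset B_R$.*

*(ii) If $\Delta_n<\rho\le R$, then $l_n$ has a root in $B_\rho$.*

*(iii) If $\beta^{(0)}+\theta\in\mathcal C_n$, then*

$$\gamma\|\theta\|_{P_n}^2\le S_n(\theta).\tag{8}$$

*Consequently, if $\Gamma$ is positive definite and $P_n\succeq\Gamma$, then*

$$\Xi_n\le\frac2\gamma\sup_{\theta\in\mathbb R^d}\Big\{S_n(\theta)-\frac\gamma4\|\theta\|_{\Gamma+P_n}^2\Big\}.\tag{9}$$

The first theorem concerns existence and strong consistency.

**Theorem 1.** *Let $0<\rho\le R$.*

*(i) Suppose $\lambda_{\min}(P_n)\ge cn^\alpha$ a.s. for all $n\ge n_0$, with non-random $c>0$, $n_0$ and $0<\alpha\le1$. Then $\Delta_n\to0$ a.s. and $N_\rho<\infty$ a.s. Moreover, $E[N_\rho^\eta]<\infty$ in each of the following cases:*

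- *(a) $0<\eta<\alpha$;*
- *(b) $0<\eta<r\alpha-1$, if $\sup_iE|e_i|^r<\infty$ for some $r>2$;*
- *(c) $0<\eta<(r-1)\alpha$, if $\sup_iE[|e_i|^r\mid\mathcal F_{i-1}]\le\mu$ a.s. for constants $r\ge2$ and $\mu>0$.*

*(ii) Suppose instead that $\sup_iE[|e_i|^r\mid\mathcal F_{i-1}]<\infty$ a.s. for some $r>2$. Then, a.s. on the event $\{\lambda_{\min}(P_n)\to\infty\}$,*

$$\Delta_n^2=O\big(\log\lambda_{\max}(P_n)/\lambda_{\min}(P_n)\big).$$

**Remark 1.** For $\alpha>1/2$, small $\rho$ and $h,v\in C^3$, case (b) is Theorem 1 of den Boer and Zwart (2014). Part (ii), together with Lemma 1, gives existence and the Lai–Wei rate for general links under the condition $\log\lambda_{\max}(P_n)=o(\lambda_{\min}(P_n))$. Chang (1999) stated this rate under the stronger condition $\alpha>1/2$.

The main theorem uses only the assumptions of Section 1.3.

**Theorem 2.**

*(i) For every non-random positive definite $\Gamma$ and every $D\ge0$,*

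$$E\Big[\sup_{n\ge1}\ \Xi_n\,\mathbf 1\{P_n\succeq\Gamma,\ \det P_n\le e^D\det\Gamma\}\Big]\le\frac{24\sigma^2}{\gamma^2}(3D+20d).\tag{10}$$

*(ii) For all $n\ge1$ and $0<L\le nM^2/d$,*

$$E\Big[\max_{m\le n}\ \Delta_m^2\,\mathbf 1\{\lambda_{\min}(P_m)\ge L\}\Big]\le\frac{48\sigma^2}{\gamma^2}\cdot\frac{26d+3(d-1)\log\big(nM^2/(dL)\big)}{L}.\tag{11}$$

Since $R$ is arbitrary, Lemma 1, (11) and Markov's inequality give the following.

**Corollary 1.** *Suppose $\lambda_{\min}(P_n)\ge L_1(n)>0$ a.s. for $n\ge n_0$, with $L_1$ and $n_0$ non-random.*

*(i) For every $\rho>0$, (5) holds for any measurable choice of roots $\hat\beta_n\in B_\rho$. The probability that $l_n$ has no root in $B_\rho$ is $O(\psi(n,L_1(n)))$.*

*(ii) Let $\Theta$ be a compact convex set containing $\beta^{(0)}$, and let $\tilde\beta_n$ be any measurable local or global maximizer of $q_n$ over $\Theta$. Then*

$$E\|\tilde\beta_n-\beta^{(0)}\|^2=O\big(\psi(n,L_1(n))\big).$$

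**Remark 2.** The estimator $\tilde\beta_n$ always exists, and its definition does not refer to $\beta^{(0)}$. If (2) has several roots in $\Theta$, all of them obey the bound, so the rate does not depend on a root selection rule.

**Remark 3.** If $P_n$ is non-random and invertible, take $\Gamma=P_n$ and $D=0$ in (10). This gives $E[\Xi_n]\le480\,d\sigma^2/\gamma^2$. For fixed designs the mean square error is therefore $O(1/\lambda_{\min}(P_n))$, with no condition relating the eigenvalues of $P_n$ to each other.

## 3. Results on optimality of the rates

In this section $h$ and $v$ are arbitrary functions satisfying the assumptions of Section 1.3. We take $\beta^{(0)}=0$, $M=2$ and $R=1$. The errors are independent and uniform on $\{-\sigma,\sigma\}$, where $\sigma^2=v(h(0))$, so that (1) holds.

The basic construction has $d=2$. As in Example 1 of Lai and Wei (1982), it feeds past errors back into the second regressor.

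Let $L\ge1$ and $K\ge16$ be integers. Start with a non-random number $p\le3L$ of observations from any adaptive design with $\|x_i\|\le2$ and $P_p\succeq LI$. Continue with blocks $k=0,\dots,K$, of sizes $m_0=L$ and $m_k=2^{k-1}L$ for $k\ge1$. Throughout block $k$ use the design vector $(1,u_k)^T$, where $u_k$ is defined as follows.

Let $T_k$ be the sum of $y_i-h(0)$ over block $k$, and let $\bar T_k=T_0+\dots+T_{k-1}$. Let $s_k=1$ if $\bar T_k\ge0$, and $s_k=-1$ otherwise. Let $\bar u_k$ be the average of the second regressor over all observations in blocks $0,\dots,k$. Set

$$u_0=0,\qquad u_k=\bar u_{k-1}-s_k\sqrt{\frac{L}{Km_k}}\quad(1\le k\le K).\tag{12}$$

Then $|u_k|\le K^{-1/2}\sum_{j\ge0}2^{-j/2}\le4K^{-1/2}\le1$, so the design vectors have norm at most 2.

**Lemma 2.** *There are $c_0>0$ and an integer $K_0\ge16$, depending only on $h$ and $v$, with the following property. If $K,L\ge K_0$ and $n=p+2^KL$, then with probability at least $1/96$ every root of $l_n$ in $B_1$ satisfies $\|\beta\|^2\ge c_0K/L$.*

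In any dimension, let

$$\delta_n=\min\big\{1,\ \inf\{\|\beta\|:l_n(\beta)=0\}\big\},\qquad\inf\emptyset=\infty.$$

This is the error of the best root, capped at one.

**Theorem 3.**

*(i) There is $c>0$, depending only on $h$ and $v$, with the following property. For all integers $d\ge1$, $L\ge K_0$ and $n\ge dL$, there is an adaptive design with $\lambda_{\min}(P_n)\ge L$ and*

$$P\big(\delta_n^2\ge c\min\{1,\psi(n,L)\}\big)\ge1/192.$$

*(ii) Let $d\ge2$ and $0<\alpha<1$. There are constants $c',n_0>0$ and a single adaptive design with $\lambda_{\min}(P_n)\ge c'n^\alpha$ for all $n\ge n_0$, such that for every $\rho>0$ and every measurable choice of roots,*

$$\limsup_{n\to\infty}\frac{n^\alpha}{\log n}\,E\big[\|\hat\beta_n-\beta^{(0)}\|^2\mathbf 1_{n>N_\rho}\big]>0.$$

**Remark 4.** Lemma 1 gives $\delta_n\le\Delta_n\le1$. Hence, over designs with $\lambda_{\min}(P_n)\ge L\geq K_0$, the worst-case values of both $E[\delta_n^2]$ and $E[\Delta_n^2]$ have the exact order $\min\{1,\psi(n,L)\}$. The constants do not depend on $n$, $L$ or $d$. This is a statement about the MQLE; we do not claim a minimax bound over all estimators.

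## 4. Proofs

**Proof of Lemma 1.** (i) The claim about roots is immediate. At a local maximizer $\beta$ over $\Theta$, the derivative of $q_n$ in the feasible direction $\beta^{(0)}-\beta$ is nonpositive. This says that $\beta\in\mathcal C_n$.

(ii) By (i), a maximizer of $q_n$ over $B_\rho$ lies in $\mathcal C_n$. It is therefore an interior point of $B_\rho$, and hence a root.

(iii) Write $z_i=x_i^T\beta^{(0)}$ and $u_i=x_i^T\theta$. By the mean value theorem,

$$0\le\theta^Tl_n(\beta^{(0)}+\theta)=\sum_{i=1}^nu_i\,g(z_i+u_i)\big(e_i-h(z_i+u_i)+h(z_i)\big)\le c_1S_n(\theta)-c_2\sum_{i=1}^nu_i^2 .$$

This is (8). If $P_n\succeq\Gamma$, then $\|\theta\|^2_{\Gamma+P_n}\le2\|\theta\|^2_{P_n}$. Hence $S_n(\theta)-\frac\gamma4\|\theta\|^2_{\Gamma+P_n}\ge\frac\gamma2\|\theta\|_{P_n}^2$, which gives (9). ∎

**Proof of Theorem 1.** Part (ii) follows from (9) and Proposition 1(ii) with $\Gamma=I$, because $\Delta_n^2\le\Xi_n/\lambda_{\min}(P_n)$ and $\log\det(I+P_n)\le d\log(1+\lambda_{\max}(P_n))$.

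In part (i), case (a) is case (c) with $r=2$. Put $\eta_0=r\alpha-1$ in case (b) and $\eta_0=(r-1)\alpha$ in case (c). We show that

$$P\Big(\max_{n\le m\le2n}\Delta_m\ge\rho\Big)=O(n^{-\eta'})\qquad\text{for all }0<\eta'<\eta_0.\tag{13}$$

Summing (13) over $n,2n,4n,\dots$ shows that $N_\rho^*=\sup\{m:\Delta_m\ge\rho\}$ satisfies $P(N^*_\rho\ge n)=O(n^{-\eta'})$. Lemma 1(ii) gives $N_\rho\le N_\rho^*$, and $\rho$ can be arbitrarily small, so all assertions follow.

To prove (13), fix $0<\alpha'<\alpha$. For $n\ge n_0$ put $L=cn^\alpha$ and $b=n^{\alpha'}$. Split $e_i=e_i'+e_i''$, where

$$e_i'=e_i\mathbf 1_{|e_i|\le b}-E[e_i\mathbf 1_{|e_i|\le b}\mid\mathcal F_{i-1}],\qquad e_i''=e_i\mathbf 1_{|e_i|>b}-E[e_i\mathbf 1_{|e_i|>b}\mid\mathcal F_{i-1}].$$

Define $S_m'$ and $S_m''$ by (7) with these errors. Put

$$H'=\max_{n\le m\le2n}\ \max_{\|\theta\|\le R}\Big\{S_m'(\theta)-\frac\gamma4\|\theta\|_{P_m}^2\Big\}\ge0,$$

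and define $H''$ in the same way. By (8), the event in (13) implies $H'+H''\ge\gamma\rho^2L/2$. So one of $H'$ and $H''$ is at least $\epsilon L$, where $\epsilon=\gamma\rho^2/4$.

*The bounded part.* Let $t=1/(2bMR)$, and take $n$ so large that $t\sigma^2\le\gamma/4$. For $\|\theta\|\le R$ we have $|te_i'\phi_i(x_i^T\theta)|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process

$$\exp\Big(t\Big\{S_m'(\theta)-\frac\gamma4\|\theta\|^2_{P_m}\Big\}\Big),\qquad m\ge0,$$

is a supermartingale. For $m\le2n$, the expression in braces is Lipschitz on $\{\|\theta\|\le R\}$ with a non-random constant $O(n^2)$. Its maximum is therefore within 1 of its maximum over a non-random net of $O(n^{2d})$ points. Ville's inequality gives

$$P(H'\ge\epsilon L)\le O(n^{2d})\,e^{-t(\epsilon L-1)}.$$

This decays faster than every power of $n$, since $tL$ has order $n^{\alpha-\alpha'}$.

*The remainder in case (c).* Here $E[(e_i'')^2\mid\mathcal F_{i-1}]\le\mu b^{2-r}$. Apply Proposition 1(i) to these errors, with $\Gamma=LI$, $\kappa=\gamma/8$ and $D=d\log(1+2nM^2/L)$. Since $P_m\succeq LI$ for $m\ge n$, we obtain $E[H'']=O(b^{2-r}\log n)$. Hence

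$$P(H''\ge\epsilon L)=O\big(n^{-\alpha-(r-2)\alpha'}\log n\big).$$

*The remainder in case (b).* Completing squares gives $H''\le\gamma^{-1}\sum_{i\le2n}(e_i'')^2$. On the event $\{|e_i|\le b\}$, the Cauchy–Schwarz inequality gives $(e_i'')^2\le\sigma^2P(|e_i|>b\mid\mathcal F_{i-1})$. Thus, once $\gamma\epsilon L\ge1$, a union bound and Markov's inequality yield

$$P(H''\ge\epsilon L)\le(1+\sigma^2)\sum_{i\le2n}P(|e_i|>b)=O(n^{1-r\alpha'}).$$

In both cases (13) follows by taking $\alpha'$ close to $\alpha$. ∎

**Proof of Theorem 2.** (i) On the event in (10) we have $\Gamma+P_n\preceq2P_n$, and so

$$\log\frac{\det(\Gamma+P_n)}{\det\Gamma}\le D+d.$$

By (9) and Proposition 1(i) with $\kappa=\gamma/4$, the left side of (10) is at most

$$\frac2\gamma\cdot\frac{12\sigma^2}{\gamma}\big(3(D+d)+17d\big)=\frac{24\sigma^2}{\gamma^2}(3D+20d).$$

(ii) Put $\ell=\log(nM^2/(dL))\ge0$. Let $\lambda=2^kL$ with $k\ge0$, and suppose that $m\le n$ and $\lambda\le\lambda_{\min}(P_m)<2\lambda$. The trace of $P_m$ is at most $nM^2$. For $d\ge2$, the product of its $d-1$ largest eigenvalues is therefore at most

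$$\Big(\frac{nM^2}{d-1}\Big)^{d-1}\le e\Big(\frac{nM^2}{d}\Big)^{d-1}.$$

It follows that $\log\det(P_m/\lambda)\le2+(d-1)\ell$, and this also holds for $d=1$. In addition, $\Delta_m^2\le\Xi_m/\lambda$. Part (i) with $\Gamma=\lambda I$ now gives

$$E\Big[\max_{m\le n}\Delta_m^2\mathbf 1\{\lambda\le\lambda_{\min}(P_m)<2\lambda\}\Big]\le\frac{24\sigma^2}{\gamma^2}\cdot\frac{26d+3(d-1)\ell}{2^kL}.$$

Summing over $k\ge0$ proves (11). ∎

**Proof of Lemma 2.** Below, $C$ denotes constants that depend only on $h$ and $v$. Put $z_k=u_k-\bar u_K$. Then $\sum_{k=0}^Km_kz_k=0$ and $|z_k|\le8K^{-1/2}$.

For $k\ge1$, block $k$ has the same size as blocks $0,\dots,k-1$ together, so $\bar u_k=(\bar u_{k-1}+u_k)/2$. Adding one block at a time and recentering gives

$$\sum_{k=0}^Km_kz_k^2=\frac12\sum_{k=1}^Km_k(u_k-\bar u_{k-1})^2=\frac L2\tag{14}$$

and

$$Y:=\sum_{k=0}^Kz_kT_k=\frac12\sum_{k=1}^K(u_k-\bar u_{k-1})(T_k-\bar T_k)=\frac12\sqrt{\frac LK}\sum_{k=1}^K\frac{|\bar T_k|-s_kT_k}{\sqrt{m_k}}.$$

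A sum $T$ of $m$ errors has $E[T^2]=m\sigma^2$ and $E[T^4]\le3m^2\sigma^4$. By Hölder's inequality, $E|T|\ge\sigma\sqrt{m/3}$. Since $E[s_kT_k]=0$, we get $E[Y]\ge\sigma\sqrt{LK/12}$. Minkowski's inequality gives $E[Y^2]\le\sigma^2LK$. By the Paley–Zygmund inequality,

$$P\big(Y\ge\sigma\sqrt{LK}/7\big)\ge P\big(Y\ge E[Y]/2\big)\ge\frac{(E[Y])^2}{4E[Y^2]}\ge\frac1{48}.\tag{15}$$

Now let $\beta=(\beta_1,\beta_2)^T\in B_1$ be any root of $l_n$. Put

$$t_k=\beta_1+\beta_2u_k,\qquad\zeta=(-\bar u_K,1)^T,\qquad f(t)=g(t)(h(t)-h(0)).$$

The equation $\zeta^Tl_n(\beta)=0$ reads

$$g(0)Y=-\zeta^Tl_p(\beta)-\sum_{k=0}^Kz_k\big(g(t_k)-g(0)\big)T_k+\sum_{k=0}^Km_kz_kf(t_k).$$

We have $|t_k|\le2$, and $\sum_km_kt_k^2\le\Xi_n$ by Lemma 1(i). We bound the three terms on the right in absolute value.

- The errors are bounded and $p\le3L$, so the first term is at most $2\|l_p(0)\|+CL\|\beta\|$.
- Since $|t_kT_k|\le m_kt_k^2+T_k^2/m_k$, the second term is at most $CK^{-1/2}(\Xi_n+\sum_kT_k^2/m_k)$.
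- We have $|f(t)-g(0)\dot h(0)t|\le Ct^2$ for $|t|\le2$, and (14) gives $\sum_km_kz_kt_k=\beta_2L/2$. So the third term is at most $CL\|\beta\|+CK^{-1/2}\Xi_n$.

Thus there is a constant $C_1$, depending only on $h$ and $v$, such that every root in $B_1$ satisfies

$$Y\le C_1(L\|\beta\|+H),\qquad H=\|l_p(0)\|+K^{-1/2}\Big(\Xi_n+\sum_{k=0}^K\frac{T_k^2}{m_k}\Big).\tag{16}$$

We have $P_n\succeq LI$ and $\operatorname{tr}P_n\le4(3+2^K)L$, so $\log\det(P_n/L)\le2K$. Theorem 2(i) gives $E[\Xi_n]\le CK$. Also $E\|l_p(0)\|^2\le CL$ and $E[T_k^2/m_k]=\sigma^2$. Hence $E[H]\le C(\sqrt L+\sqrt K)$.

By Markov's inequality, $P(C_1H\ge\sigma\sqrt{LK}/14)\le1/96$ whenever $K,L\ge K_0$, for a sufficiently large $K_0$. Combining this with (15) and (16), with probability at least $1/96$ every root in $B_1$ satisfies

$$\|\beta\|\ge\frac{\sigma}{14C_1}\sqrt{\frac KL}.\qquad∎$$

**Proof of Theorem 3.** We use two observations. First, if every design vector lies in one of several mutually orthogonal coordinate subspaces, then (2) splits into separate equations, one for each subspace. Second, suppose that each of $J$ events has probability at least $1/96$. Then, with probability at least $1/192$, at least $J/192$ of them occur. Indeed, the number that occur is at most $J$ and has mean at least $J/96$.

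(i) Put $K=\lfloor\log_2(n/(dL))\rfloor$. The design begins with $L$ copies of each coordinate vector, which ensures $\lambda_{\min}(P_n)\ge L$. Observations not assigned below use $x_i=0$.

Suppose first that $d=1$ or $K<K_0$. Then $\psi(n,L)\le(K_0+3)d/L$, and we assign no further observations. The $j$-th coordinate of a root solves $h(\beta_j)-h(0)=\bar e_j$, where $\bar e_j$ is an average of $L$ errors. The Paley–Zygmund inequality gives $P(\bar e_j^2\ge\sigma^2/(2L))\ge1/12$. Since $h$ is Lipschitz on $[-1,1]$, with probability at least $1/192$ every root in $B_1$ has squared norm at least a positive constant times $d/L$. This proves the claim in this case.

Suppose next that $d\ge2$ and $K\ge K_0$. Run the blocks (12) separately in each of $J=\lfloor d/2\rfloor$ disjoint coordinate planes. The total number of observations used is $dL+J2^KL\le2^KdL\le n$. Lemma 2 applies in each plane with $p=2L$. So, with probability at least $1/192$, every root in $B_1$ satisfies

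$$\|\beta\|^2\ge\frac{c_0JK}{192L}.$$

The claim follows because $J\ge d/3$ and $\psi(n,L)\le d(1+(K+3)\log2)/L\le dK/L$.

(ii) Start with a sufficiently large number $n_1$ of observations that cycle through the coordinate vectors. Given the first $n_j$ observations, put

$$L=n_j,\qquad K=\lfloor(1/\alpha-1)\log_2n_j\rfloor.$$

Take $dL$ further observations cycling through the coordinate vectors, and then run the blocks (12) in the first coordinate plane. This stage ends at time $n_{j+1}=(d+1+2^K)n_j$, which has the exact order $n_j^{1/\alpha}$.

For $j\ge2$ and $n_j\le n\le n_{j+1}$,

$$\lambda_{\min}(P_n)\ge n_{j-1}+\min\{n_j,\lfloor(n-n_j)/d\rfloor\}.$$

The right side is at least $c'n^\alpha$. Indeed, $n_{j-1}$ has order $n_j^\alpha$, $n_j$ has order $n_{j+1}^\alpha$, and $n^\alpha\le n_j^\alpha+(n-n_j)$.

At most $3L$ observations in the first plane precede the blocks of this stage, and their design matrix is at least $LI$. Lemma 2 therefore gives $\delta^2_{n_{j+1}}\ge\min\{1,c_0K/L\}$ with probability at least $1/96$. The ratio $K/L$ has the exact order $n_{j+1}^{-\alpha}\log n_{j+1}$. Finally, Theorem 1(i), applied with radius $\rho$, gives $P(n_{j+1}>N_\rho)\to1$. ∎

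## Appendix: Auxiliary results

Here we prove the martingale inequality used above. The sequences $(x_i)$ and $(e_i)$ are as in Section 1.3. The $\phi_i$ are now arbitrary random 1-Lipschitz functions on $\mathbb R$ such that $\phi_i(0)=0$ and each $\phi_i(u)$ is $\mathcal F_{i-1}$-measurable. The process $S_n$ is defined by (7). For a non-random positive definite $\Gamma$, put

$$V_n=\Gamma+P_n,\qquad D_n=\log(\det V_n/\det\Gamma).$$

The quantity to be bounded is an offset supremum in the sense of Rakhlin and Sridharan (2014). We cap the martingale increments to obtain exponential moments, as is common in robust estimation (cf. Catoni, 2012). The cap is used only in the proof; the estimator is unchanged. The capped part is handled by Gaussian mixtures and a variational form of chaining, in the spirit of Audibert and Bousquet (2007).

The main step is Lemma 3, which controls what the cap removes, for all $\theta$ at once. Its matrix recursion is related to the barrier method of Batson et al. (2012) and to the online version of Cohen et al. (2016). The telescoping of determinants goes back to Lai and Wei (1982).

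**Lemma 3.** *Let $\sigma=1$ and $\Gamma=I$. There is a nondecreasing adapted process $(A_n)$ with $A_0=0$ such that, for all $n$ and all $\theta\in\mathbb R^d$,*

$$\sum_{i=1}^n\big(|e_i||x_i^T\theta|-1\big)_+\le\|\theta\|_{V_n}^2+A_n,\tag{17}$$

*and, for all $D\ge0$,*

$$E\Big[\sup_nA_n\mathbf 1_{D_n\le D}\Big]\le D/3.\tag{18}$$

*If $\sup_iE[|e_i|^r\mid\mathcal F_{i-1}]<\infty$ a.s. for some $r>2$, then also $A_n\le D_n+O(1)$ a.s.*

*Proof.* Put $Q_0=I$, and define recursively

$$\tilde Q_i=Q_{i-1}+x_ix_i^T,\qquad w_i=x_i^T\tilde Q_i^{-1}x_i,\qquad a_i=\frac{e_i^2}{4+e_i^2w_i},\qquad Q_i=\tilde Q_i-a_ix_ix_i^T.$$

Suppose that $Q_{i-1}$ is positive definite. Then $\det Q_{i-1}=(1-w_i)\det\tilde Q_i$, so $0\le w_i<1$. Moreover, $x_ix_i^T\preceq w_i\tilde Q_i$ and $1-a_iw_i=(1+e_i^2w_i/4)^{-1}>0$. Hence $Q_i\succeq(1-a_iw_i)\tilde Q_i$ is positive definite, and the recursion is well defined. Each $w_i$ is $\mathcal F_{i-1}$-measurable. Set

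$$A_n=\frac14\sum_{i=1}^ne_i^2w_i,\qquad W_n=\sum_{i=1}^nw_i.$$

If $e_i\ne0$, then for every real $u$,

$$|e_i||u|\le a_iu^2+\frac{e_i^2}{4a_i}=a_iu^2+1+\frac{e_i^2w_i}4.$$

So $(|e_i||u|-1)_+\le a_iu^2+e_i^2w_i/4$, and this is also true if $e_i=0$. Take $u=x_i^T\theta$ and sum over $i$. Since $\sum_{i\le n}a_ix_ix_i^T=V_n-Q_n\preceq V_n$, we obtain (17).

Next, $\det Q_i=(1-a_iw_i)\det\tilde Q_i$, and therefore

$$\log\frac{\det Q_i}{\det Q_{i-1}}=-\log(1-w_i)-\log\Big(1+\frac{e_i^2w_i}4\Big)\ge w_i-\frac{e_i^2w_i}4.$$

Summing and using $Q_n\preceq V_n$ gives the pathwise inequality

$$W_n\le D_n+A_n.\tag{19}$$

Fix $n$, and let $\tau=\max\{0\le k\le n:D_k\le D\}$. The sequence $(D_k)$ is nondecreasing and predictable, so $\{i\le\tau\}=\{D_i\le D\}\in\mathcal F_{i-1}$ for $1\le i\le n$. Hence $E[A_\tau]\le E[W_\tau]/4\le n/4$. By (19),

$$E[A_\tau]\le\tfrac14E[W_\tau]\le\tfrac14\big(D+E[A_\tau]\big).$$

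Thus $E[A_\tau]\le D/3$. Letting $n\to\infty$ proves (18) by monotone convergence.

For the last assertion, put $s=\min\{r/2,2\}\in(1,2]$ and $\xi_i=e_i^2-E[e_i^2\mid\mathcal F_{i-1}]$. Then $\sup_iE[|\xi_i|^s\mid\mathcal F_{i-1}]<\infty$ a.s., and

$$\sum_i\frac{w_i^s}{(1+W_i)^s}\le\sum_i\frac{w_i}{(1+W_i)^s}\le\int_0^\infty\frac{dz}{(1+z)^s}<\infty.$$

Chow's theorem (Hall and Heyde, 1980, Theorem 2.17) states that, for $1\le s\le2$, a martingale with differences $X_i$ converges a.s. on $\{\sum_iE[|X_i|^s\mid\mathcal F_{i-1}]<\infty\}$. So $\sum_iw_i\xi_i/(1+W_i)$ converges a.s. It follows that $\sum_{i\le n}w_i\xi_i=o(W_n)+O(1)$, by Kronecker's lemma if $W_n\to\infty$ and by Abel's test otherwise. Thus $A_n\le W_n/2+O(1)$, and (19) gives $A_n\le D_n+O(1)$. ∎

**Proposition 1.** *Let $\kappa>0$ and*

$$G_n=\sup_{\theta\in\mathbb R^d}\big\{S_n(\theta)-\kappa\|\theta\|_{V_n}^2\big\}.$$

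*(i) For every $D\ge0$,*

$$E\Big[\sup_nG_n\mathbf 1_{D_n\le D}\Big]\le\frac{3\sigma^2}{\kappa}(3D+17d).$$

*(ii) If $\sup_iE[|e_i|^r\mid\mathcal F_{i-1}]<\infty$ a.s. for some $r>2$, then $G_n=O(1+D_n)$ a.s.*

*Proof.* Put $s=3\sigma/\kappa$, and replace $e_i$, $x_i$, $\theta$ and $\phi_i(u)$ by

$$e_i/\sigma,\qquad\Gamma^{-1/2}x_i,\qquad\Gamma^{1/2}\theta/s,\qquad\phi_i(su)/s.$$

This reduces the problem to $\sigma=1$, $\Gamma=I$ and $\kappa=3$. It leaves $D_n$ unchanged and divides $G_n$ by $3\sigma^2/\kappa$. We work in this normalization.

*Step 1: capped increments.* For $t>0$ and $\vartheta,\vartheta'\in\mathbb R^d$, let $z_i=te_i(\phi_i(x_i^T\vartheta)-\phi_i(x_i^T\vartheta'))$ and

$$U_n^t(\vartheta,\vartheta')=\exp\Big(\sum_{i=1}^n\min\{z_i,1\}-t^2\|\vartheta-\vartheta'\|_{P_n}^2\Big).$$

For every real $z$ we have $e^{\min\{z,1\}}\le1+z+z^2$. Also $E[z_i\mid\mathcal F_{i-1}]=0$ and $E[z_i^2\mid\mathcal F_{i-1}]\le t^2(x_i^T(\vartheta-\vartheta'))^2$. Hence $U_n^t(\vartheta,\vartheta')$ is a positive supermartingale that starts at 1.

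Write $z_i=\min\{z_i,1\}+(z_i-1)_+$, and apply (17) to the vector $t(\vartheta-\vartheta')$. This gives, simultaneously for all $n,t,\vartheta,\vartheta'$,

$$t\big(S_n(\vartheta)-S_n(\vartheta')\big)\le\log U_n^t(\vartheta,\vartheta')+2t^2\|\vartheta-\vartheta'\|_{V_n}^2+A_n.\tag{20}$$

*Step 2: mixtures.* Let $\pi$ be the standard Gaussian law on $\mathbb R^d$. Let $\pi_0$ be the product of $\pi$ and the point mass at 0, and put $t_0=1/2$. For $j\ge1$, let $\pi_j=\pi\otimes\pi$ and $t_j=2^j$. Define

$$Z_j=\log\sup_{n\ge0}\int U_n^{t_j}\,d\pi_j\ \ge0.$$

Each mixture is a supermartingale that starts at 1, so Ville's inequality gives $E[Z_j]\le1$. Hence $Z=2Z_0+\sum_{j\ge1}2^{-j}Z_j$ satisfies $E[Z]\le3$.

Let $\nu$ be a probability measure with finite second moments and finite relative entropy $\operatorname{KL}(\nu\,|\,\pi_j)$. Jensen's inequality gives the Donsker–Varadhan bound

$$\int\log U_n^{t_j}\,d\nu\le\operatorname{KL}(\nu\,|\,\pi_j)+Z_j.\tag{21}$$

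This holds pathwise for all such $\nu$ at once, so $\nu$ may depend on the data.

*Step 3: chaining.* Fix a sample path, an index $n$ and a vector $\theta$. For $j\ge0$, let $\nu_j$ be the Gaussian law with mean $\theta$ and covariance $4^{-j}V_n^{-1}$, and put $F_j=\int S_n\,d\nu_j$. Since $S_n$ is Lipschitz, $F_j\to S_n(\theta)$. Since $V_n\succeq I$,

$$\operatorname{KL}(\nu_j\,|\,\pi)=\tfrac12\big(\|\theta\|^2+4^{-j}\operatorname{tr}V_n^{-1}-d+D_n\big)+jd\log2\le\tfrac12\big(\|\theta\|^2+D_n\big)+jd.$$

First take $t=t_0$ and $\vartheta'=0$ in (20), and integrate $\vartheta$ with respect to $\nu_0$. We have $S_n(0)=0$ and $\int\|\vartheta\|_{V_n}^2d\nu_0=\|\theta\|^2_{V_n}+d$. Using (21), we get

$$F_0\le\|\theta\|^2+\|\theta\|_{V_n}^2+D_n+d+2A_n+2Z_0.$$

For $j\ge1$, take $t=t_j$ and integrate (20) with respect to $\nu_j\otimes\nu_{j-1}$. Under this law, $\|\vartheta-\vartheta'\|^2_{V_n}$ has mean $5d\,4^{-j}$. The relative entropy with respect to $\pi_j$ is at most $\|\theta\|^2+D_n+(2j-1)d$. Therefore

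$$F_j-F_{j-1}\le2^{-j}\big(\|\theta\|^2+D_n+(2j+9)d+A_n+Z_j\big).$$

Add these inequalities, using $\sum_{j\ge1}2^{-j}(2j+9)=13$ and $\|\theta\|^2\le\|\theta\|^2_{V_n}$. The result is

$$S_n(\theta)\le3\|\theta\|_{V_n}^2+2D_n+14d+3A_n+Z.$$

Neither $A_n$ nor $Z$ depends on $\theta$. Hence, almost surely, for all $n$,

$$G_n\le2D_n+14d+3A_n+Z.$$

By (18), $E[\sup_nG_n\mathbf 1_{D_n\le D}]\le3D+14d+3\le3D+17d$, which proves (i). Part (ii) follows from the last assertion of Lemma 3 and the fact that $Z<\infty$ a.s. ∎
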